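# Which Constraints Must Be Relaxed for Competitive Tracking in a Class of LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a causal command governor, subject to simultaneous input and output constraints, can keep its $L_p$ tracking error ($1<p<\infty$) within a constant factor of the least error achievable with knowledge of the entire command. The plants are square, exactly known LTI systems that start from rest, with a stabilizing PI loop and a constrained output that is minimum phase and of relative degree one. Three cases arise. If the tracked output also has these two properties, an arbitrarily small relaxation of the limits on the input and on the modified command suffices, and the output constraint is met exactly. If it is minimum phase but not of relative degree one, an arbitrarily small relaxation of all limits suffices. In that case the output limits must be among those relaxed, provided the output box can be held in steady state with input to spare. If it is not minimum phase, no finite relaxation suffices. For uniform relative degree and a common relaxation of all limits, the worst-case growth of the factor is determined up to a logarithm.

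## I. Introduction

A command governor enforces constraints by altering the command sent to a fixed feedback loop [1]. Control barrier functions (CBFs) [2] offer one way of building such a governor. Safety is only part of its task, since a governor that holds the plant at rest is safe and tracks nothing.

Yoon, Hussain and Annaswamy [3] consider multi-input LTI systems with integral action under simultaneous input and output (I-O) constraints. They characterize the feasibility of a CBF governor on a given set. They also show that feasibility can be restored by enlarging the input box and the bound on the modified command, with the output box unchanged. Their stated objective includes tracking as closely as possible, which is examined by simulation in [4] but is not covered by their theorems.

Existing tracking guarantees concern special commands or other benchmarks. Convergence to admissible constant commands is treated in [1], [5], [6]. The authors of [7] bound the regret of a governor against a sequence of optimal steady states, in terms of the path length of that sequence. The authors of [8] bound the cumulative intervention of a safety filter, with a slack term that is not bounded a priori. Constant-factor comparisons with a clairvoyant controller are obtained in [9], [10], without hard I-O constraints. Compensating for ignorance of the future by extra resources is an idea from online algorithms [11]. Its closest instance is [12], where a speed-limited point in discrete time becomes competitive when its speed is augmented. The limits that zeros place on unconstrained tracking are classical [13]. Higher-order sliding modes and exact differentiators [14], [15] give tracking that is exact without noise and degrades with the noise amplitude, but they do not enforce state constraints.

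In this paper, we ask whether the relaxation of [3] allows a governor to track *every* command within a constant factor of the best constrained trajectory chosen in hindsight. For the plant class of [3], starting from rest, the main contributions are:

1. A proof that every relaxation of the input limits suffices if the tracked output is minimum phase and of relative degree one. These conditions are also necessary when the output box can be held in steady state with input to spare.
2. A proof that minimum phase alone is necessary and sufficient when the output limits are relaxed as well. Necessity includes zeros on the imaginary axis and persists under any finite preview.
3. Upper and worst-case lower bounds of order $\varepsilon^{-k-1/p}$, up to a logarithm, when all limits are relaxed by $1+\varepsilon$ and the loop is minimum phase with uniform relative degree $k$.

The plant may be open-loop unstable. The conditions in item 1 are those that [3] imposes on the constrained output. They are not needed of the tracked output for feasibility, but they decide the tracking problem.

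Section II states the problem. Section III treats relaxation of the input limits, and Section IV relaxation of all limits. Table I summarizes the results. Lemmas and propositions are proved in the Appendix.

**Table I.** Relaxations that permit competitive tracking from rest, under Assumption 1.

| Tracked output | Input limits only | Input and output limits |
|---|---|---|
| minimum phase, relative degree one | every relaxation | every relaxation |
| minimum phase, otherwise | none, under (H) below | every relaxation |
| not minimum phase | none | none |

## II. Problem Setting

The plant and the PI controller are those of [3]:
$$\dot x_p=A_px_p+B_pu,\quad y=C_{\rm reg}x_p+D_{\rm reg}u,\quad z=C_{\lim}x_p,\quad \dot e_I=y-v,\tag{1}$$
$$u=-K_Px_p-K_Ie_I.\tag{2}$$
Here $u,y,z,v\in\mathbb R^m$. The output $y$ is to track a bounded piecewise continuous command $r$, the output $z$ is constrained, and $v$ is the modified command. In [3], $r$ and $v$ are denoted $y_{\rm cmd}$ and $y_g$. With $x=(x_p,e_I)$, the closed loop is
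$$\dot x=Ax+Bv,\qquad y=C_yx,\qquad z=C_zx,\qquad x(0)=0.\tag{3}$$

**Assumption 1** (as in [3]).

- (A1) $H_u:=C_{\lim}B_p$ is nonsingular.
- (A2) All invariant zeros of $(A_p,B_p,C_{\lim},0)$ have negative real part.
- (A3) $A$ is Hurwitz.

This assumption is in force throughout. Let $G$ and $G_z$ be the transfer matrices from $v$ to $y$ and to $z$. By (A3), $K_I$ is nonsingular and $G(0)=I$. As $s\to\infty$,
$$s^2G_z\to H_uK_I,\qquad sG\to D_{\rm reg}K_I,\qquad s^2G\to C_{\rm reg}B_pK_I\ \text{ if }D_{\rm reg}=0.\tag{4}$$
Since $K_I$ is nonsingular, exponential solutions of the plant correspond one-to-one to those of the closed loop. Hence, for $\operatorname{Re}\lambda\ge0$, $G(\lambda)$ is singular exactly when $\lambda$ is an invariant zero of $(A_p,B_p,C_{\rm reg},D_{\rm reg})$. The analogous statement holds for $G_z$.

Let $\mathcal U$ and $\mathcal Z$ be compact boxes with $0$ in their interiors, and let $\alpha_g>0$. For $\varrho,\varrho_z\ge1$, a measurable $v$ is *$(\varrho,\varrho_z)$-admissible* if
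$$u(t)\in\varrho\,\mathcal U,\qquad \|v(t)\|_\infty\le\varrho\,\alpha_g,\qquad z(t)\in\varrho_z\mathcal Z\qquad\text{for a.e. }t\ge0.\tag{5}$$
We call the first two bounds the *input limits*. These are the bounds enlarged in [3, Thm. 2]. By (A3), (5) implies that $x$ is bounded.

A *benchmark* is a $(1,1)$-admissible $v^*$, and its signals carry a star. Fix $1<p<\infty$. We write $\|\cdot\|_T$ and $\|\cdot\|_{L_p}$ for the norms of $L_p[0,T]$ and $L_p[0,\infty)$.

**Definition 1.** A *$(\varrho,\varrho_z)$-governor* maps each command $r$ to a $(\varrho,\varrho_z)$-admissible $v$, such that $v$ on $[0,t]$ depends only on $r$ on $[0,t]$. It is *$\gamma$-competitive* if
$$\|y-r\|_T\le\gamma\,\|y^*-r\|_T\tag{6}$$
for every command, every benchmark and every $T$. The infimum of such $\gamma$ over all these governors is $\gamma^\star(\varrho,\varrho_z)\in[0,\infty]$.

The benchmark in (6) may be chosen with knowledge of the whole command. State feedback governors are included in Definition 1, since the state is determined by the past of $v$.

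**Problem 1.** Determine the systems (3) for which $\gamma^\star(\varrho,1)$ is finite, and those for which $\gamma^\star(\varrho,\varrho)$ is finite, when $\varrho>1$.

The answer involves three conditions.

- (T1) $D_{\rm reg}=0$ and $C_{\rm reg}B_p$ is nonsingular.
- (T2) All invariant zeros of $(A_p,B_p,C_{\rm reg},D_{\rm reg})$ have negative real part.
- (H) Every point of $\mathcal Z$ is the value of $z$ at an equilibrium with $u\in\operatorname{int}\mathcal U$ and $\|v\|_\infty<\alpha_g$.

Condition (H) is used only to prove that (T1) is necessary. It excludes output constraints that can never become active.

Signals vanish for $t<0$, and rational matrices act on them causally. A *unit* is a proper stable rational matrix whose inverse is proper and stable. The letters $c,C$ denote positive constants that depend only on the system, the unrelaxed limits and $p$. We fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a signal $d$, we use the Hardy–Littlewood inequality [16] in the form
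$$\|\mu\|_T\le C\|d\|_T,\qquad \mu(t):=\sup_{\ell>0}\frac1\ell\int_{t-\ell}^t\|d\|.\tag{7}$$

**Lemma 1.**

(a) If a governor is competitive and $r=y^*$ on $[0,T]$ for some benchmark, then $v=v^*$ a.e. on $[0,T]$.

(b) Suppose a sequence of $(\varrho,\varrho_z)$-governors satisfies $\limsup_n\|y_n-y^*\|_T\le\gamma\|r-y^*\|_T$ for each $r$, $v^*$ and $T$. Then some $(\varrho,\varrho_z)$-governor is $(1+\gamma)$-competitive.

*Remark 1.* A competitive governor tracks exactly every output trajectory that the constraints allow. If $r-y^*\in L_p$ for some benchmark, then $y-y^*$ is Lipschitz and in $L_p$, and so tends to zero. If the governor is fed $r=Gy_{\rm cmd}$, then by Lemma 1(a) it leaves $y_{\rm cmd}$ unchanged whenever $y_{\rm cmd}$ is itself a benchmark.

*Remark 2.* No physical limit needs to be exceeded. Applied to $\mathcal U/\varrho$, $\alpha_g/\varrho$ and $\mathcal Z/\varrho_z$, the positive results give governors that obey the original limits and compete with all trajectories that keep the corresponding margin.

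## III. Relaxation of the Input Limits

### A. Necessary Conditions

We first identify two obstructions. A governor has *preview* $\tau\ge0$ if $v$ on $[0,t]$ may depend on $r$ on $[0,t+\tau]$.

**Proposition 1.** Suppose (T2) fails. For all finite $\varrho,\varrho_z,\tau,\gamma,b$, no $(\varrho,\varrho_z)$-governor with preview $\tau$ satisfies
$$\|y-r\|_T^p\le\gamma^p\|y^*-r\|_{T+\tau}^p+b\qquad\text{for all }r,\ v^*,\ T.$$

**Proposition 2.** Suppose (H) and (T2) hold and (T1) fails. Then $\gamma^\star(\varrho,1)=\infty$ for every $\varrho\ge1$.

Proposition 2 reflects two effects at the boundary of $\mathcal Z$. If $y$ responds more slowly than $z$, a lag in $y$ cannot be recovered while $z$ rests on its limit. If $y$ responds faster, a benchmark can acquire a small margin in $z$ slowly and then spend it quickly.

### B. Paths and Candidates

By [3, Lemma 1], there are linear coordinates $\xi=(z,\dot z,\eta)$ for $x$ in which
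$$\dot\eta=A_\eta\eta+B_\eta z,\qquad \ddot z=C_zA^2x+H_uK_Iv,\tag{8}$$
with $A_\eta$ Hurwitz. Our $\eta$ is the $\tilde\eta$ of [3]. Thus $(u,v)$ is a linear function of $(\xi,\ddot z)$. Every $z$ with locally Lipschitz derivative and $z(0)=\dot z(0)=0$ is generated by a unique $v$, which depends causally on $z$.

Let $\mathcal I(\xi,\ddot z)$ be the least $\varrho\ge0$ with $u\in\varrho\,\mathcal U$ and $\|v\|_\infty\le\varrho\alpha_g$. This function is convex, positively homogeneous and Lipschitz. Let $E$ be a compact ellipsoid centered at $0$ that is invariant for $\eta$ under all inputs of norm at most $3\max_{z\in\mathcal Z}\|z\|$.

**Definition 2.** A *$\varrho$-path* is a solution $\xi$ of (8) on a half-line, from any initial state, with $z\in\mathcal Z$, $\eta\in E$ and $\mathcal I\le\varrho$ a.e.

The benchmarks correspond to the $1$-paths from $\xi(0)=0$. Fix $\varepsilon\in(0,1]$ and put $\varrho_1:=1+C_0\varepsilon$, with $C_0$ given by Lemma 2 below. Along a $\varrho_1$-path, $x_p$, $u$ and $v$ are bounded by a constant, and hence so are $\xi$ and $\ddot z$. The set $\mathcal K$ of initial states of $\varrho_1$-paths is therefore bounded. It is closed, by weak-* compactness of the functions $\ddot z$ and convexity of $\mathcal I$. For each point of $\mathcal K$ we fix one such path and call it the *backup*, in the spirit of [17].

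We use the metric
$$\operatorname{dist}(\xi,\xi'):=\|z-z'\|^{1/2}+\|\dot z-\dot z'\|+\|\eta-\eta'\|.$$
The bounds on $\ddot z$ and $\dot\eta$ give, for any two $\varrho_1$-paths and $s\ge0$,
$$\operatorname{dist}(\xi,\xi')(t+s)\le C\big(\operatorname{dist}(\xi,\xi')(t)+s\big).\tag{9}$$

Now assume (T1) and (T2). By (4), $W:=G_zG^{-1}$ is a unit, and $z=Wy$. Let $f(t)$ be the Euclidean projection of $(Wr)(t)$ onto $\mathcal Z$. Since $z^*(t)\in\mathcal Z$, every benchmark satisfies
$$f=z^*+d,\qquad \|d\|_T\le C\|r-y^*\|_T.\tag{10}$$

Let $\phi^0$ be a smooth probability density supported in $(0,1)$, let $a:=\varepsilon/(1+\varepsilon)$, and put
$$\phi(t):=(1+\varepsilon)a^{-1}\phi^0(t/a)-\varepsilon\phi^0(t).$$
This kernel has integral one and first moment zero, although its negative mass is at most $\varepsilon$. Similar filters are used in sigma-delta quantization [18]. For $0<h\le1$, the *candidate* at level $h$ is
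$$z_h:=(1+c_1h^2)^{-1}\,\phi_h*f,\qquad \phi_h(t):=h^{-1}\phi(t/h),\tag{11}$$
together with the state $\xi_h$ that it generates from rest.

The candidate is *valid* at $t$ if $\xi_h(t)\in\mathcal K$ and $\mathcal I(\xi_h,\ddot z_h)(t)\le\varrho_1$. The times of validity form a closed set. Given a benchmark, we call $t$ *$h$-quiet* if
$$\int_{t-\ell}^t\|d\|\le\varepsilon^4h^2\ell\qquad\forall\ell\ge h.$$

**Lemma 2.** There are constants $c_1,C_0,C_1$ such that, at every $h$-quiet time, the candidate at level $h$ is valid and $\operatorname{dist}(\xi_h,\xi^*)\le C_1h$.

### C. The Governor

The *levels* are $1,\frac12,\frac14,\dots,h_{\min}$, where $h_{\min}<1$. Put $\Lambda:=e^{1/\varepsilon}-1$. The governor works in rounds $[t_n,t_{n+1}]$ and stores a nominal state $\xi^{(n)}\in\mathcal K$, starting from $t_0=0$ and $\xi^{(0)}=0$.

**Algorithm 1** (round $n$).

1. A level $h$ *passes* if its candidate is valid at $t_n$ and $\operatorname{dist}(\xi^{(n)},\xi_h(t_n))\le C_2h$. Here $C_2\ge3C_1$ is a constant that bounds the diameter of $\mathcal K$.
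2. Let $h_n$ be the smallest level such that it and all larger levels pass. If level $1$ does not pass, put $h_n:=1$ and call the round *idle*. Set $t_{n+1}:=t_n+\Lambda h_n$.
3. Let $\xi^0$ be the backup from $\xi^{(n)}$. Let $\xi^1$ follow the candidate at level $h_n$ for as long as it remains valid, and thereafter the backup from the state reached. In an idle round, put $\xi^1:=\xi^0$.
4. Apply the $v$ that generates
$$z=(1-\theta)z^0+\theta z^1,\qquad\theta(t):=\chi\Big(\varepsilon\log\Big(1+\frac{t-t_n}{h_n}\Big)\Big),\tag{12}$$
and set $\xi^{(n+1)}:=\xi^1(t_{n+1})$.

The rule for $h_n$ is modeled on Lepskii's method in adaptive estimation [19]. Both $\xi^0$ and $\xi^1$ are $\varrho_1$-paths, and the construction is causal. Because the blending in (12) acts on $z$, its entire cost falls on the input limits.

### D. Necessary and Sufficient Conditions

The following theorem is the first main result.

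**Theorem 1.** Let Assumption 1 hold.

(a) If (T1) and (T2) hold, then $\gamma^\star(1+\varepsilon,1)\le e^{C/\varepsilon}$ for every $\varepsilon\in(0,1]$.

(b) If (H) holds and $\gamma^\star(\varrho,1)<\infty$ for some $\varrho$, then (T1) and (T2) hold.

*Proof.* Part (b) follows from Propositions 1 and 2. For (a) we analyze Algorithm 1. We write $C_\varepsilon$ for quantities bounded by $e^{C/\varepsilon}$ and independent of $h_{\min}$.

*Step 1: the constraints hold.* By convexity, $z\in\mathcal Z$. In each round $\theta$ rises from $0$ to $1$, with zero derivative at both ends. Thus $z$, $\dot z$ and $\eta^\circ:=(1-\theta)\eta^0+\theta\eta^1$ are continuous across rounds.

Let $\Delta$ denote the difference between paths 1 and 0, and put $s:=h_n+t-t_n$. By (9) and the boundedness of $\mathcal Z$,
$$\|\Delta z\|\le C\min\{s^2,s\},\qquad\|\Delta\dot z\|+\|\Delta\eta\|\le Cs.$$
By (12), $|\dot\theta|\le C\varepsilon/s$ and $|\ddot\theta|\le C\varepsilon/s^2$.

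The derivatives $\dot z$ and $\ddot z$ differ from the convex combinations of those of the two paths by $\dot\theta\Delta z$ and $2\dot\theta\Delta\dot z+\ddot\theta\Delta z$. Both differences are at most $C\varepsilon$. The true internal state satisfies
$$\tfrac{d}{dt}(\eta-\eta^\circ)=A_\eta(\eta-\eta^\circ)-\dot\theta\,\Delta\eta,$$
so $\|\eta-\eta^\circ\|\le C\varepsilon$ at all times. Since $\mathcal I$ is convex and Lipschitz, $\mathcal I\le\varrho_1+C\varepsilon$. Algorithm 1 is therefore a $(1+C\varepsilon,1)$-governor.

*Step 2: the error in a round.* Fix a benchmark and $T$. By causality we may replace $f$ by $z^*$ after $T$, so that $d=0$ there. Let $\mu$ be as in (7). We claim that, in round $n$,
$$\|z(t)-z^*(t)\|\le C_\varepsilon\big(h_n^2+\mu(t)\big).\tag{13}$$
Let $h$ be the smallest level with $h\ge h_n$ and $\varepsilon^4h^2\ge(1+\Lambda)\mu(t)$. If there is none, or if the round is idle, (13) follows from the boundedness of $\mathcal Z$. Otherwise, for $\ell\ge h$,
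$$\int_{t_n-\ell}^{t_n}\|d\|\le(\ell+\Lambda h_n)\mu(t)\le\varepsilon^4h^2\ell,$$
so $t_n$ is $h$-quiet. Level $h$ passed at $t_n$. By Lemma 2, both paths therefore start within distance $Ch$ of $\xi^*(t_n)$. Then (9) gives $\|z-z^*\|\le C(1+\Lambda)^2h^2$, and the minimality of $h$ gives (13).

*Step 3: the level falls unless $\mu$ is large.* Let $\vartheta\le\frac12$ be a power of $\frac12$, specified below, and put $\delta:=\varepsilon^4\vartheta^2/(1+2\Lambda/\vartheta)$. We claim that every round satisfies at least one of
$$h_n=h_{\min},\qquad h_n\le\tfrac12h_{n-1},\qquad\mu\ge\delta h_n^2\ \text{ on }[t_n,t_{n+1}].\tag{14}$$
At time $0$ all levels pass, so round $0$ satisfies the first alternative.

Suppose all three fail for some $n\ge1$. Then $h_{n-1}\le h_n$, and $\mu(t)<\delta h_n^2$ at some $t\in[t_n,t_{n+1}]$. Put $h':=\vartheta h_n$. For $t'\in[t_{n-1},t_n]$ and $\ell\ge h'$,
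$$\int_{t'-\ell}^{t'}\|d\|\le(\ell+2\Lambda h_n)\,\delta h_n^2\le\varepsilon^4h'^2\ell.$$
Thus every time in round $n-1$ is $h$-quiet for all $h\in[h',1]$. In particular, that round is not idle. We show that
$$\operatorname{dist}\big(\xi^{(n)},\xi^*(t_n)\big)\le C_1h_n.\tag{15}$$

*Case (i): $h_{n-1}\ge h'$.* The candidate used in round $n-1$ remained valid throughout. Hence $\xi^{(n)}=\xi_{h_{n-1}}(t_n)$, and Lemma 2 gives (15).

*Case (ii): $h_{n-1}<h'$.* Level $h'$ passed at $t_{n-1}$, so path 1 of that round started within distance $Ch'$ of $\xi^*$. By (9), the left side of (15) is at most $C(1+\Lambda)\vartheta h_n$. We take the largest $\vartheta$ for which this is at most $C_1h_n$. Then (15) holds, and $1/\delta\le C_\varepsilon$.

By (15) and Lemma 2, the candidate at every level $h\ge h_n/2$ is valid at $t_n$ and lies within $C_1h_n+C_1h\le C_2h$ of $\xi^{(n)}$. All these levels pass, which contradicts the choice of $h_n$. This proves (14).

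*Step 4: summation.* Let $S:=\sum_{t_n\le T}h_n^{2p+1}$, which is a finite sum. Round $n$ has length $\Lambda h_n\ge h_n$, so the three alternatives in (14) give
$$S\le h_{\min}^{2p}(T+1)+\tfrac12S+\delta^{-p}\|\mu\|_{L_p}^p.$$
Combining this with (13) and (7),
$$\|z-z^*\|_T^p\le C_\varepsilon\big(\|d\|_T^p+h_{\min}^{2p}(T+1)\big).$$
Since $y-y^*=W^{-1}(z-z^*)$, the same bound holds for $y-y^*$. Let $h_{\min}\to0$, and apply (10) and Lemma 1(b). Rescaling $\varepsilon$ by a constant proves (a). ∎

Under (H), there is thus no intermediate threshold for the relaxation: either every $\varrho>1$ suffices or none does. Proposition 3 below shows that $\varrho=1$ need not suffice in part (a).

## IV. Relaxation of the Input and Output Limits

We now drop (T1) and assume only (T2). Let $k$ be the least integer for which $s^{-k}G^{-1}$ is proper. We speak of the *uniform case* if $s^kG$ has a nonsingular limit at infinity. For example, (T1) gives the uniform case with $k=2$, and a nonsingular $D_{\rm reg}$ gives it with $k=1$. Put
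$$q:=kp,\qquad\kappa:=\begin{cases}k+1/p&\text{in the uniform case,}\\2k&\text{otherwise.}\end{cases}$$
In Sections IV-A and IV-B we rescale $v$ so that $\alpha_g=1$. We first construct a virtual trajectory that tracks well and is seldom far from satisfying the constraints. A single barrier function then makes it safe.

### A. A Virtual Trajectory

**Lemma 3.** There are a unit $L$, integers $1\le k_i\le k$, and matrices $P,F,M,A_\zeta,B_\zeta$, with $M$ nonsingular and $A_\zeta$ Hurwitz, such that the following holds. For a solution of (3), put
$$\psi:=L^{-1}y,\quad J:=\big(\psi_i^{(j)}\big)_{1\le i\le m,\ 0\le j<k_i},\quad\omega:=\big(\psi_i^{(k_i)}\big)_i,\quad\dot\zeta=A_\zeta\zeta+B_\zeta\psi.$$
Then $X:=(J,\zeta)$ is the response of a stable filter to $v$, and
$$x=PX,\qquad\omega=M(v-FX).\tag{16}$$
In the uniform case one can take $k_i=k$ and $M=I$.

For a vector $e=(e_{ij})$ indexed like $J$, let $e_i:=(e_{ij})_j$, assign the weight $k_i-j$ to $e_{ij}$, and put
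$$N_i(e_i):=\sum_{j<k_i}|e_{ij}|^{k_ip/(k_i-j)},\qquad N(e):=\sum_iN_i(e_i).$$
Homogeneity refers to these weights, so $N_i$ has degree $k_ip$. For a function $\varphi\ge0$, let $\Sigma_T(\varphi)$ be the sum of its suprema over the nonempty sets $[j,j+1)\cap[0,T]$, $j=0,1,\dots$

**Lemma 4.** There is a continuous signal $\hat X=(\hat J,\hat\zeta)$, computed causally from $r$, with $\hat X(0)=0$ and the following property. For any benchmark, put $n:=\hat X-X^*$ and $\nu:=N(\hat J-J^*)+\|\hat\zeta-\zeta^*\|^p$. Then
$$\|n\|\le C\min\{1,\nu^{1/q}\},\qquad\int_0^T\nu+\Sigma_T\big(\|n\|^{q+1}\big)\le C\|r-y^*\|_T^p.$$

**Lemma 5.** For each $i$ there are $C^1$ functions $V_i(e_i)$ and $\sigma_i(e_i)$, homogeneous of degrees $k_ip+1$ and $k_ip$, such that $V_i$ is positive definite, $g_i:=\partial V_i/\partial e_{i,k_i-1}$ is locally Lipschitz, and

(a) $\sum_{j<k_i-1}e_{i,j+1}\,\partial V_i/\partial e_{ij}\le C|g_i|-cN_i$;

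(b) $\sigma_i\operatorname{sign}g_i\ge cN_i$ wherever $g_i\ne0$.

Lemma 5 is a version of homogeneous backstepping [20] with a dead zone added to obtain (b).

Fix $\varepsilon\in(0,1]$ and $\beta>0$. Let $\operatorname{sat}$ denote componentwise clipping to $[-1,1]$. The *virtual trajectory* is the solution of (3), marked by tildes, under the feedback
$$\tilde v=F(\tilde X-\hat X)-a\operatorname{sat}(b/\beta),\tag{17}$$
where
$$\hat e:=\frac{\tilde J-\hat J}{\varepsilon},\qquad a:=1+\Gamma\min\big\{1,\ \varepsilon(1+N(\hat e))^{1/q}\big\}.$$
Here $b:=\sigma(\hat e)$ in the uniform case and $b:=M^\top g(\hat e)$ otherwise. The feedback is continuous in time, locally Lipschitz in $\tilde X$ and of linear growth. The solution therefore exists globally and is causal in $r$.

Let $\mathcal R$ be the set of all states visited by benchmarks. Define the continuous signal
$$\rho(t):=\max\Big\{\inf_{x'\in\mathcal R}\|\tilde x(t)-x'\|,\ \|\tilde v(t)\|_\infty-1\Big\}.$$
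A time at which $\rho\ge C_3\varepsilon$ is called an *alarm*.

**Lemma 6.** The constants $\Gamma$ and $C_3$ can be chosen so that, for every command, benchmark and $T$, with
$$\Theta:=\varepsilon^{-\kappa p}\|r-y^*\|_T^p+\beta T/\varepsilon,$$
we have $\|\tilde y-y^*\|_T^p\le C\Theta$, and at most $C\Theta$ of the sets $[j,j+1)\cap[0,T]$ contain an alarm.

### B. Necessary and Sufficient Condition

The second main result completes the solution of Problem 1.

**Theorem 2.** Let Assumption 1 hold.

(a) If (T2) holds, then for every $\varepsilon\in(0,1]$,
$$\gamma^\star(1+\varepsilon,1+\varepsilon)\le C\,\varepsilon^{-\kappa}\big(\log(2/\varepsilon)\big)^{1/p}.$$

(b) If (T2) fails, then $\gamma^\star(\varrho,\varrho_z)=\infty$ for all $\varrho,\varrho_z\ge1$.

*Proof.* Part (b) follows from Proposition 1. For (a), the governor applies $v=\theta v^\ell$, where $\theta\in[0,1]$ and the *leader* $(x^\ell,v^\ell)$ solves $\dot x^\ell=Ax^\ell+Bv^\ell$. Starting with $\theta(0)=1$, it cycles through three modes.

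- *Follow.* The leader is the virtual trajectory. We set $\dot\theta=c_0(1+\varepsilon-\theta)$ while $\theta<1$, and $\dot\theta=0$ when $\theta=1$. The mode ends at the first alarm.
- *Retreat.* The leader continues from its current state, using the remaining input of a benchmark that passes within $2C_3\varepsilon$ of that state. We set $\dot\theta=-c_0(1+\varepsilon-\theta)$ until $\theta=0$.
- *Wait.* We keep $\theta=0$ until the first later integer time that is not an alarm.

Each Follow mode begins with $\rho<C_3\varepsilon$, including the first, since $\rho(0)=0$. It ends with $\rho=C_3\varepsilon$, so the benchmark needed for Retreat exists. We fix one choice for each state.

*Step 1: the constraints hold.* Let $\mathcal X:=\{x:z\in\mathcal Z,\ u\in\mathcal U\}$, a convex neighborhood of $0$. By (A3), the leader stays within $C\varepsilon$ of the bounded set $\mathcal R\subseteq\mathcal X$ in the first two modes. There $x^\ell\in(1+C\varepsilon)\mathcal X$ and $\|v^\ell\|_\infty\le1+C\varepsilon$.

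The signal $\pi:=x-\theta x^\ell$ is continuous, because the state of the leader jumps only when $\theta=0$. It satisfies $\pi(0)=0$ and
$$\dot\pi=A\pi-\dot\theta x^\ell.\tag{18}$$
Choose a Lyapunov norm $|\cdot|_A$ for $A$, with decay rate $\lambda>0$ and unit ball inside $\mathcal X$. Let $R$ bound $|x^\ell|_A$, and set $c_0:=\lambda/(1+R)$. The barrier function $\mathsf h:=1+\varepsilon-\theta-|\pi|_A$ satisfies, almost everywhere,
$$\dot{\mathsf h}\ge\lambda|\pi|_A-(1+R)|\dot\theta|\ge-\lambda\mathsf h.$$
Since $\mathsf h(0)=\varepsilon$, it stays nonnegative. Hence
$$x\in\theta(1+C\varepsilon)\mathcal X+(1+\varepsilon-\theta)\mathcal X\subseteq\big(1+(C+1)\varepsilon\big)\mathcal X.$$

*Step 2: the error.* Let $\mathcal T$ be the set of times in $[0,T]$ at which the governor is not following with $\theta=1$. A full rise or fall of $\theta$ takes time $c_0^{-1}\log(1+1/\varepsilon)$. Different retreats begin in different intervals $[j,j+1)$. After at most one unit of waiting, each further unit begins with an alarm. By Lemma 6, the measure of $\mathcal T$ satisfies $|\mathcal T|\le C\Theta\log(2/\varepsilon)$.

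On $\mathcal T$ we have $\|y-y^*\|\le C$. Outside $\mathcal T$ we have $y=\tilde y+C_y\pi$. Since $\dot\theta$ is bounded and vanishes a.e. outside $\mathcal T$, (18) gives $\|\pi\|_T^p\le C|\mathcal T|$. With Lemma 6,
$$\|y-y^*\|_T^p\le C\Theta\log(2/\varepsilon).$$
Let $\beta\to0$, apply Lemma 1(b), and rescale $\varepsilon$. ∎

### C. Sharpness of the Exponent

The unstable scalar plant of [3, Prop. 5] yields a matching lower bound.

**Proposition 3.** For each $k\ge1$ there is a single-input system satisfying Assumption 1, with $G(s)=(s+1)^{-k}$, such that
$$\gamma^\star(1+\varepsilon,\varrho_z)\ge c\,\varepsilon^{-k-1/p}$$
for all sufficiently small $\varepsilon>0$ and all $\varrho_z\ge1$.

The exponent in Theorem 2(a) therefore cannot be lowered in the uniform case. For $k=2$, this system satisfies (T1) and (T2) and has $\gamma^\star(1,1)=\infty$.

## V. Conclusions

For the plant class of [3], started from rest, the tracked output determines which constraints must be relaxed for competitive tracking. Relaxing all limits suffices exactly when that output is minimum phase. Under (H), relaxing the input limits alone suffices exactly when it also has relative degree one. In both cases the relaxation can be arbitrarily small.

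These are existence results for an exact model without disturbances. The governors use the sets $\mathcal K$ and $\mathcal R$, whose computation is not addressed. The explicit governors also incur an arbitrarily small additive error per unit time, which is removed by a nonconstructive limit. We have not determined whether the exponential in Theorem 1(a), or the logarithm and the exponent $2k$ in Theorem 2(a), can be reduced.

## Appendix

Fix $l\ge1$ such that $H:=(s+1)^{-l}G^{-1}$ is strictly proper. This is possible because $G(0)=I$. The impulse response of $H$ is locally bounded.

### A. Proof of Lemma 1

(a) By (6), $G(v-v^*)=0$ on $[0,T]$. Applying $H$ gives $(s+1)^{-l}(v-v^*)=0$ there, and differentiation gives the claim.

(b) Fix a free ultrafilter on the positive integers. For each $r$, the inputs $v_n$ lie in a weak-* compact ball of $L_\infty$. Let $v$ be their limit along the ultrafilter. Since the same ultrafilter is used for all commands, $r\mapsto v$ is causal.

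The states converge pointwise along the ultrafilter. They are uniformly Lipschitz, so the convergence is uniform on bounded intervals. Hence (5) holds and $\|y-y^*\|_T\le\gamma\|r-y^*\|_T$. The triangle inequality finishes the proof. ∎

### B. Proof of Proposition 1

Suppose such a governor exists. Let $G(\lambda)a=0$, with $\operatorname{Re}\lambda\ge0$ and $a\ne0$. By (A3), all inputs below some amplitude are benchmarks. We call these inputs *small*.

*Step 1: a transient that can be prepared cheaply.* Scale $a$ by a complex number so that $w(t):=\operatorname{Re}(ae^{\lambda t})$ is small on $t\le0$ and one component of $a(\lambda+1)^{-l}$, say the first, is real and positive. Define the two-sided signals
$$w_+:=w\,\mathbf 1_{[0,\infty)},\qquad w_S:=(1+t/S)\,w\,\mathbf 1_{[-S,0)}.$$
Then $w_++w_S=\varphi w$, where $\varphi$ is a ramp from $0$ to $1$.

Put $x_\lambda(t):=\operatorname{Re}\big((\lambda I-A)^{-1}Bae^{\lambda t}\big)$, so that $C_yx_\lambda=0$. The state produced by $\varphi w$ is $\varphi x_\lambda+\pi$, where $\dot\pi=A\pi-\dot\varphi x_\lambda$. Since $x_\lambda$ is bounded on $t\le0$,
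$$\|G(w_++w_S)\|_{L_p(\mathbb R)}\le CS^{1/p-1}.\tag{19}$$

Let $\bar w:=(s+1)^{-l}w_+$. It differs from $\operatorname{Re}\big(a(\lambda+1)^{-l}e^{\lambda t}\big)$ by a term that tends to zero. Let $\mathbb T$ consist of all sufficiently large $t>\tau$ with $e^{it\operatorname{Im}\lambda}=1$. This set is unbounded and closed under addition, and $\bar w_1\ge c$ on it. Choose an integer $n$ with $nc>2\varrho\alpha_g+2$.

*Step 2: removal of the additive constant.* Let $b^*\le b$ be the supremum of $\|y-r\|_T^p-\gamma^p\|y^*-r\|_{T+\tau}^p$ over all $r$, all $T$ and all small $v^*$. Given $\delta>0$, choose $(r_0,v_0^*,T_0)$ with value at least $b^*-\delta^p$. After $t_0:=T_0+\tau$, reset $v_0^*=0$ and $r_0=y_0^*$. This does not change the value.

Take $S_1\ge\dots\ge S_{n+1}$ in $\mathbb T$ and put $t_j:=t_{j-1}+S_j$. For $0\le j\le n$, define
$$r_j:=r_0+\sum_{i=1}^jGw_+(\cdot-t_i),\qquad v_j^*:=v_0^*-\sum_{i=1}^jw_{S_i}(\cdot-t_i).$$
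The terms of $v_j^*$ have disjoint supports, so $v_j^*$ is small.

Let $v_j$ be the governor's response to $r_j$, and put $e_j:=Gv_j-r_j$. On $[0,T_0]$ we have $e_j=e_0$. By (19) and the definition of $b^*$,
$$\|e_0\|_{L_p[T_0,\infty)}\le\delta,\qquad\|e_j\|_{L_p[T_0,\infty)}\le C\gamma nS_j^{1/p-1}+\delta\quad(j\ge1).$$

*Step 3: accumulation.* We have
$$G\Big(v_n-v_0-\sum_{j=1}^nw_+(\cdot-t_j)\Big)=e_n-e_0.$$
The right side vanishes before $t_1-\tau$. For $j<n$ it equals $e_j-e_0$ on $[t_j-\tau,t_{j+1}-\tau]$. Apply $H$, evaluate at $t_{n+1}$, and use Hölder's inequality on these intervals and on $[t_n-\tau,t_{n+1}]$. The impulse response of $(s+1)^{-l}$ has $L_1$ norm one, so
$$nc\le2\varrho\alpha_g+\sum_{j=1}^nH_j\big(C\gamma nS_j^{1/p-1}+2\delta\big).$$
Here $H_j$ is the $L_{p/(p-1)}$ norm of the impulse response of $H$ on $[0,\ S_{j+1}+\dots+S_{n+1}+\tau]$.

The number $H_j$ does not depend on $S_1,\dots,S_j$ or on $\delta$. Choose $S_{n+1},S_n,\dots,S_1$ in this order, and then $\delta$, so that each summand is at most $2/n$. This contradicts the choice of $n$. ∎

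### C. Proof of Proposition 2

By (T2), the matrix $W=G_zG^{-1}$ has no finite pole in the closed right half-plane. If $W$ were proper with $W(\infty)$ nonsingular, (4) would imply (T1). Hence one of the two cases below applies. Suppose a $(\varrho,1)$-governor is $\gamma$-competitive.

For $\bar z\in\mathcal Z$, put $z^\circ(t):=\chi(t/t_0)\bar z$. The signal $\eta+A_\eta^{-1}B_\eta z$ is the response of a stable filter to $\dot z$. Along $z^\circ$, the pair $(\xi,\ddot z)$ is therefore within $C/t_0$ of an equilibrium. By (H), we can fix $t_0$ so large that $\sup_t\mathcal I<1$.

Consequently, for smooth $\Delta$ with compact support in $[0,\infty)$ and sufficiently small $\delta>0$, the signal $z^\circ+\delta\Delta$ defines a benchmark whenever it takes values in $\mathcal Z$. Let $0<h\le1$. Below, $\delta$ may depend on $h$, but $C$ does not.

*Case (i): an entry $W_{ij}$ is improper.* Let the $i$-th component of $\bar z$ equal its upper limit, and let the other components be zero. Take $z^*:=z^\circ$.

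Let $\varphi$ be a smooth probability density supported in $(t_0,t_0+h)$. Let $\Upsilon$ have $j$-th component $-W_{ij}^{-1}\varphi$ and all other components zero. Since $W_{ij}^{-1}$ is strictly proper, $\|\Upsilon\|\le C$ on $[t_0,t_0+h]$. The $i$-th component of $W\Upsilon$ is $-\varphi$.

Let $\Delta$ be $W\Upsilon$ multiplied by a smooth cutoff that equals one up to $t_0+1$. For small $\delta$, $z^\dagger:=z^*+\delta\Delta$ defines a benchmark. Its output equals $y^*+\delta\Upsilon$ up to $t_0+h$. Let $r$ equal this output up to $t_0+h$ and $y^*$ afterwards. Then $\|r-y^*\|_{L_p}\le C\delta h^{1/p}$.

By Lemma 1(a), $z=z^\dagger$ up to $t_0+h$. Afterwards $z_i\le z_i^*$, because the output constraint is not relaxed. Taking Laplace transforms at $s=1$,
$$\delta e^{-t_0-1}\le\int_0^\infty e^{-t}(z_i^*-z_i)\,dt=\Big(W(1)\int_0^\infty e^{-t}(y^*-y)\,dt\Big)_i\le C(1+\gamma)\delta h^{1/p}.$$
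This fails for small $h$.

*Case (ii): $W$ is proper and $b^\top W(\infty)=0$ for some $b\ne0$.* Let $\bar z$ maximize $b^\top z$ over $\mathcal Z$, so that $b^\top\bar z>0$. For small $\delta$,
$$z^*:=\big(1-\delta+\delta\chi((t-t_0)/h)\big)z^\circ$$
defines a benchmark. Let $r=y^\circ$ up to $t_0$ and $r=y^*$ afterwards. Then $\|r-y^*\|_{L_p}\le C\delta$, and $z=z^\circ$ up to $t_0$ by Lemma 1(a).

The function $b^\top(z-z^*)$ equals $\delta b^\top\bar z$ at $t_0$ and is nonpositive at $t_0+h$. Its derivative is the response of the proper stable filter $s\,b^\top W$ to $y-y^*$. Hölder's inequality gives
$$\delta\,b^\top\bar z\le C(1+\gamma)\delta h^{1-1/p},$$
which also fails for small $h$. ∎

### D. Proof of Lemma 2

Let $t$ be $h$-quiet. Replacing $f$ by $z^*$ after $t$ leaves the candidate unchanged up to $t$ and makes all later times $h$-quiet. It therefore suffices to prove the distance bound and the inequalities of Definition 2 at each $h$-quiet time. The modified candidate is then a $\varrho_1$-path starting from $\xi_h(t)$. Since $\int|\phi|\le3$, we always have $\eta_h\in E$.

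The first two derivatives of $\phi$, and $\phi$ itself, are bounded by $C\varepsilon^{-3}$. Quietness with $\ell=h$ gives
$$\|(\phi_h*d)^{(j)}(t)\|\le C\varepsilon h^{2-j},\qquad j=0,1,2.$$
The impulse response from $d$ to $\eta_h$ is bounded by $Ce^{-ct}$, uniformly in $h$ and $\varepsilon$. Quietness with $\ell=1,2,\dots$ then bounds the contribution of $d$ to $\eta_h$ by $C\varepsilon^4h^2$.

The signal $\phi_h*(\xi^*,\ddot z^*)$ is $1+\varepsilon$ times one average of benchmark values, minus $\varepsilon$ times another. Hence $\mathcal I\le1+C\varepsilon$ there. The contribution of $d$ adds at most $C\varepsilon$, and the factor in (11) does not increase $\mathcal I$. This determines $C_0$.

Since $\phi$ has zero first moment and $\ddot z^*$ is bounded, Taylor's theorem gives $\|\phi_h*z^*-z^*\|\le Ch^2$. The corresponding errors for $\dot z^*$ and $\eta^*$ are at most $Ch$. Thus $\phi_h*f$ is within $Ch^2$ of $z^*\in\mathcal Z$, and lies in $(1+c_1h^2)\mathcal Z$ for a suitable $c_1$. This gives $z_h\in\mathcal Z$, and the same estimates give $C_1$. Only bounds on benchmarks were used, so the three constants do not depend on $\mathcal K$. ∎

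### E. Proof of Lemma 3

The proper stable rational functions form a Euclidean domain, so $G$ has a Smith form $G=LDR$, with $L,R$ units and $D$ diagonal [21]. By (T2), the entries of $D$ have no finite zero in the closed right half-plane. Absorbing scalar units into $L$, we obtain $D=\operatorname{diag}((s+1)^{-k_i})$. Here $k_i\ge1$ because $G(\infty)=0$, and $\max_ik_i=k$. In the uniform case, take $L=(s+1)^kG$ and $R=I$.

Now $\psi=DRv$, so $J$ is the response of a stable filter to $v$. Put $M:=R(\infty)$. Then
$$v-M^{-1}\omega=\big(R^{-1}D^{-1}-M^{-1}\operatorname{diag}(s^{k_i})\big)\psi,\qquad x=(sI-A)^{-1}BR^{-1}D^{-1}\psi.$$
Both matrices have only stable poles, and their $i$-th columns are $O(s^{k_i-1})$. Their polynomial parts therefore act as linear functions of $J$. A joint stable realization of their strictly proper parts gives $A_\zeta$, $B_\zeta$ and (16). ∎

### F. Proof of Lemma 4

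We use the following inequality here and in Lemma 6. If $\varphi\ge0$ is locally absolutely continuous and vanishes for $t\le0$, then
$$\Sigma_T(\varphi)\le\int_0^T\varphi+2\int_0^T\max\{\dot\varphi,0\}.\tag{20}$$
To see this, compare $\varphi(t)$ for $t\in[j,j+1)$ with its average over $[j-1,j]$, and sum over $j$. In particular, suppose $\zeta'$ is the state of a stable filter with input $w$, starting from rest. Then (20) and Hölder's inequality give
$$\Sigma_T(\|\zeta'\|^p)\le C\|w\|_T^p.\tag{21}$$

In this proof, put $f:=L^{-1}r=\psi^*+d$, so that $\|d\|_T\le C\|r-y^*\|_T$. The derivatives of $\psi_i^*$ up to order $k_i$ are bounded by a constant. Fix $i$ and $j<k_i$. Choose a polynomial $Q$ with $\int_0^1Q(s)(-s)^{j'}/j'!\,ds=\delta_{jj'}$ for $0\le j'<k_i$. For $h=1,\frac12,\frac14,\dots$, define
$$D_h(t):=h^{-j}\int_0^1Q(s)f_i(t-hs)\,ds,\qquad D_2:=0.$$
Let $\hat J_{ij}$ be the sum over these $h$ of $D_h-D_{2h}$, each term being clipped to magnitude $C_4h^{k_i-j}$. The series converges uniformly, so $\hat J$ is continuous, bounded and causal, with $\hat J(0)=0$.

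Define
$$h_i(t):=\max\Big\{h\in[0,1]:\int_{t-h}^t\|d\|\ge h^{k_i+1}\Big\}.$$
By this definition and Hölder's inequality,
$$h_i^{k_i}\le\mu,\qquad h_i(t)^{k_ip+1}\le\int_{t-1}^t\|d\|^p.\tag{22}$$
For $h_i(t)<h\le1$, Taylor's theorem gives $|D_h-J_{ij}^*|\le Ch^{k_i-j}$. If $C_4$ is large enough, the terms with such $h$ are not clipped, and they telescope. The remaining terms sum to at most $Ch_i^{k_i-j}$. Hence
$$|\hat J_{ij}-J_{ij}^*|\le Ch_i^{k_i-j}.\tag{23}$$
When $h_i=1$, (23) follows directly from boundedness.

Let $\hat\zeta$ be the state of the filter $(A_\zeta,B_\zeta)$ driven by $(\hat J_{i0})_i$. Then $\hat\zeta-\zeta^*$ is driven by a signal of norm at most $C\min\{1,\mu\}$. In particular, $n$ is bounded. All exponents in $\nu$ are at most $q$, so $\|n\|^q\le C\nu$.

By (22) and (23), $N(\hat J-J^*)\le C\mu^p$ and
$$\|n(t)\|^{q+1}\le C\int_{t-1}^t\|d\|^p+C\|\hat\zeta(t)-\zeta^*(t)\|^p.$$
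The remaining bound follows from (7) and (21). ∎

### G. Proof of Lemma 5

Drop the index $i$, so that in this proof $k$ and $q$ stand for $k_i$ and $k_ip$. Put $w_j:=k-j$ and $\lceil s\rfloor^a:=|s|^a\operatorname{sign}s$. Let $N^j:=\sum_{j'\le j}|e_{j'}|^{q/w_{j'}}$ and $N^{-1}:=0$.

We construct $C^1$ functions $V^j,\sigma^j$ of $(e_0,\dots,e_j)$, of degrees $q+w_j$ and $q$, and numbers $\delta_j>0$, with three properties:

- $V^j$ is positive definite.
- $g^j:=\partial_jV^j=\operatorname{sign}(\sigma^j)\max\{|\sigma^j|-\delta_jN^{j-1},0\}$.
- $\mathcal D^j:=\sum_{j'<j}e_{j'+1}\partial_{j'}V^j$ is negative at every nonzero point where $g^j=0$.

For $j=0$, take $\sigma^0=\lceil e_0\rfloor^p$ and $V^0=|e_0|^{p+1}/(p+1)$.

For $j\ge1$, put $\sigma^j:=\lceil e_j\rfloor^{q/w_j}+a_j\sigma^{j-1}$. Where $\sigma^j=0$,
$$\mathcal D^{j-1}+g^{j-1}e_j=\mathcal D^{j-1}-|g^{j-1}|\,|a_j\sigma^{j-1}|^{w_j/q}.$$
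Since $|\sigma^{j-1}|\ge|g^{j-1}|$, the induction hypothesis and compactness make this negative on $N^{j-1}=1$ for large $a_j$. By continuity and homogeneity, the left side is then negative at all nonzero points with $|\sigma^j|\le\delta_jN^{j-1}$, for some $\delta_j>0$.

Define
$$\Phi(a,b):=\int_{-\infty}^a\max\{\lceil s\rfloor^{q/w_j}+b,0\}\,ds.$$
This function is $C^1$, and its gradient vanishes where $\lceil a\rfloor^{q/w_j}+b\le0$. Put
$$V^j:=(V^{j-1})^{\frac{q+w_j}{q+w_{j-1}}}+\sum_{\pm}\Phi\big(\pm e_j,\ \pm a_j\sigma^{j-1}-\delta_jN^{j-1}\big).$$
The first term is $C^1$, including at the origin, because its degree exceeds every weight. Positive definiteness and the formula for $g^j$ follow directly. At a nonzero point with $g^j=0$, we have $N^{j-1}>0$ and both gradients of $\Phi$ vanish. There $\mathcal D^j$ is a positive multiple of $\mathcal D^{j-1}+g^{j-1}e_j$, and hence negative. This completes the induction.

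Take $V:=V^{k-1}$ and $\sigma:=\sigma^{k-1}$. The formula for $g$ shows that it is locally Lipschitz. The functions $\mathcal D^{k-1}$, $g$ and $N$ all have degree $q$, so compactness gives (a). If $g\ne0$, then $\sigma$ has the sign of $g$ and $|\sigma|>\delta_{k-1}N^{k-2}$. Together with $|e_{k-1}|^q\le|\sigma|+CN^{k-2}$, this gives (b). ∎

### H. Proof of Lemma 6

Put $e:=(\tilde J-J^*)/\varepsilon$, $V:=\sum_iV_i(e_i)$, $b^0:=M^\top g(e)$ and $\bar\nu:=\varepsilon^{-q}\nu$. Then $N(\hat e-e)\le\bar\nu$.

*Step 1: a dissipation inequality.* By (16) and (17),
$$\tilde\omega-\omega^*=-M\big(a\operatorname{sat}(b/\beta)+v^*+Fn\big).$$
Lemma 5(a) gives
$$\dot V\le-cN(e)+\Big(C-\frac{a-1-\|Fn\|_\infty}{\varepsilon}\Big)\|b^0\|_1+\frac a\varepsilon\,\mathcal E,\tag{24}$$
where $\mathcal E:=\|b^0\|_1-b^{0\top}\operatorname{sat}(b/\beta)$. We claim that
$$\dot V\le-cN(e)+C\varepsilon^{-\kappa p}\nu+C\beta/\varepsilon.\tag{25}$$

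If $N(e)\le2^{q+1}\bar\nu$, the last two terms of (24) are at most $CN(e)/\varepsilon\le C\bar\nu/\varepsilon$. Then (25) follows, since $\kappa p\ge q+1$.

Otherwise, the inequality $N(e)\le2^q(N(\hat e)+\bar\nu)$ gives $\bar\nu\le N(\hat e)$. By Lemma 4,
$$\|Fn\|_\infty\le C\min\{1,\varepsilon N(\hat e)^{1/q}\}.$$
For a large constant $\Gamma$, this is at most $(a-1)/2$. Since $a-1\ge\Gamma\varepsilon$, a large $\Gamma$ also makes the coefficient of $\|b^0\|_1$ in (24) nonpositive. It remains to bound $\mathcal E$.

Rescale channel $i$ by its weights so that $N_i(e_i)+\bar\nu=1$. The local Lipschitz property and homogeneity then give
$$|g_i(\hat e_i)-g_i(e_i)|+|\sigma_i(\hat e_i)-\sigma_i(e_i)|\le C\bar\nu^{1/q}\big(N_i(e_i)+\bar\nu\big)^{1-1/q}.\tag{26}$$

*Case (i): nonuniform.* Here $\mathcal E\le2\|b-b^0\|_1+m\beta$. By (26) and Young's inequality, for $0<\delta\le1$,
$$\mathcal E\le C\big(\delta N(e)+\delta^{1-q}\bar\nu+\beta\big).$$
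Taking $\delta$ to be a small constant times $\varepsilon$ gives (25) with $\kappa p=2q$.

*Case (ii): uniform.* Consider the $i$-th term of $\mathcal E$, which is at most $2|g_i(e_i)|$, and assume $g_i(e_i)\ne0$. Let $c'$ be a small constant. If $\bar\nu\ge c'N_i(e_i)$, the term is at most $C\bar\nu$. If not, (26) and Lemma 5(b) show that $\sigma_i(\hat e_i)$ has the sign of $g_i(e_i)$ and magnitude at least $c|g_i(e_i)|$. The term then vanishes unless $|\sigma_i(\hat e_i)|<\beta$, in which case it is at most $C\beta$. Thus $\mathcal E\le C(\bar\nu+\beta)$, which gives (25) with $\kappa p=q+1$.

*Step 2: the error.* Since $V(0)=0$, (25) and Lemma 4 give
$$\int_0^TN(e)+\int_0^T\max\{\dot V,0\}\le C\Theta.$$
Since $|e_{i0}|^p\le N(e)$, we have $\|\tilde\psi-\psi^*\|_T^p\le C\varepsilon^p\Theta$. Applying $L$ bounds $\tilde y-y^*$.

*Step 3: the alarms.* By homogeneity, $\min\{V,1\}\le CN(e)$. Therefore (20), (21) and Lemma 4 give
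$$\Sigma_T(\min\{V,1\})+\varepsilon^{-p}\,\Sigma_T\big(\|\tilde\zeta-\zeta^*\|^p\big)+\varepsilon^{-q-1}\,\Sigma_T\big(\|n\|^{q+1}\big)\le C\Theta.$$
On all but $C\Theta$ of the sets $[j,j+1)\cap[0,T]$, we thus have $V<1$, $\|\tilde\zeta-\zeta^*\|<\varepsilon$ and $\|n\|<\varepsilon$. There $e$ and $\hat e$ are bounded by a constant, so $\tilde X-X^*$, $\tilde X-\hat X$ and $a-1$ are at most $C\varepsilon$ in norm. By (16) and (17), $\rho\le C\varepsilon$ on these sets. Choose $C_3$ larger than this constant. ∎

### I. Proof of Proposition 3

Let $\dot z=z+u$, $\mathcal U=[-1,1]$, $\mathcal Z=[-2,2]$ and $\alpha_g=20$.

- For $k=1$, take $y=2z+u$, $K_P=2$ and $K_I=1$.
- For $k\ge2$, obtain $y$ by passing $z$ through $k-2$ lags $1/(s+1)$, and place all $k$ closed-loop poles at $-1$. This is possible because the plant and the integrator form a controllable chain.

In each case Assumption 1 holds, and
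$$y=(s+1)^{-k}v,\qquad z=(s+1)^{-2}v,\qquad v=\dot u+4z+3u.$$

*Step 1: a benchmark that reaches $z=1$.* Integrate backward from $(z,\dot z)=(1,0)$, first for a short time with $v=-20$, and then with $v=20$ until $\dot z=0$. Along this arc $u=\dot z-z\in[-1,0]$, with $u=-1$ only at $z=1$. The arc begins at some $z_e\in(0,1)$ with $\dot z=0$, which a slow ramp reaches admissibly from rest.

We obtain a benchmark $v^\circ$ that switches from $20$ to $-20$ at a time $t_0$, reaches $z=1$ at a time $t_1>t_0$, and then stays there.

*Step 2: a benchmark that returns.* For small $h>0$, let $v^*$ make the switch at $t_0-h$ instead, and keep $v^*=-20$ until $u^*=-1$. Let $\bar z$ be the trajectory of $v^\circ$ with the input $-20$ continued past $t_1$. After $t_0$, and while $v^*=-20$,
$$z^*(t)=\bar z(t)-40\int_{t_0-h}^{t_0}(t-s)e^{-(t-s)}\,ds.$$
Near $t_1$ we have $\bar z\le1$, and the corresponding $u$ crosses $-1$ with slope $-21$. Hence $u^*$ first reaches $-1$ at a time $t_1+O(h)$, at which $1-Ch\le z^*\le1-ch$.

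Hold $u^*=-1$ until $z^*=0$. This happens at a time $t_2>t_1$ with $e^{t_2-t_1}\le C/h$. Then set $\dot u^*=10$ until $\dot z^*=0$, which takes time at most $1/9$, and hold $z^*$ constant afterwards. During these stages $|v^*|\le17$, $|u^*|\le1$ and $|z^*|\le1$, so $v^*$ is a benchmark.

*Step 3: the comparison.* Let $r=y^\circ$ up to $t_0$ and $r=y^*$ afterwards. Then
$$\|r-y^*\|_{L_p}\le Ch^{k+1/p}.$$
Consider a $\gamma$-competitive $(1+\varepsilon,\varrho_z)$-governor. By Lemma 1(a), $v=v^\circ$ up to $t_0$. On $[t_0,t_1]$ we have $v\ge v^\circ-20\varepsilon$. The impulse response $te^{-t}$ is nonnegative with integral one, so $z(t_1)\ge1-20\varepsilon$. From $\dot z\ge z-(1+\varepsilon)$,
$$z(t_2)\ge1+\varepsilon-21\varepsilon e^{t_2-t_1}\ge\tfrac12,$$
if $h$ is a sufficiently large constant times $\varepsilon$.

The function $z-z^*$ is uniformly Lipschitz, so it exceeds $\frac14$ on an interval of fixed length. Let $\varphi\ge0$ be a translate of a fixed smooth bump, supported in that interval. Since $z-z^*=(s+1)^{k-2}(y-y^*)$, moving this operator onto $\varphi$ gives
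$$c\le\int\varphi\,(z-z^*)\le C\|y-y^*\|_{L_p}\le C(1+\gamma)\,\varepsilon^{k+1/p}.$$
This proves the claim for small $\varepsilon$. ∎
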